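# Exponential Lower Bounds for Total Variation Texture Synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the worst case of the texture synthesis algorithm of Fadili and Peyré, which alternates projection on a total variation ball with histogram equalization. We construct a histogram and an initial image of $N$ pixels, with $O(N\log N)$ bits per pixel, on which the algorithm needs $2^{\Omega(N)}$ iterations to halve the distance to its own limit. The exponent is optimal up to a factor $\log N$. The two constraint sets intersect, tie breaking plays no role, and errors of one gray level in the projections do not change the iterates. We also prove that predicting the limit is PSPACE-complete when gray levels are integers written in binary. Both results follow from a simulation of sequential circuits by the projection on the isotropic total variation ball.**

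***Index Terms*—Total variation, projection, histogram equalization, alternating projections, lower bounds, threshold networks.**

## I. Introduction

The total variation (TV) has been a standard measure of image regularity since the work of Rudin, Osher and Fatemi [1]. Fadili and Peyré [2] compute the projection

$$P_\tau(f)=\operatorname*{argmin}_{\|g\|_{\rm TV}\le\tau}\|g-f\|$$

by first order dual schemes, and apply it to denoising, inverse problems and texture synthesis. They give polynomial convergence rates for the first two applications. We show that no such rate, with a constant polynomial in the number of pixels, holds for the iterates of the third.

**TV projection for synthesis.** Many synthesis methods impose several statistics in turn on an image [3], [4]. Algorithm 4 of [2] alternates $P_\tau$ with the projection on the set of images having a prescribed histogram. That set is called convex in [2], but it is finite, so the convex theory does not apply. The iteration becomes stationary after at most $N!$ steps. The question is how far this bound can be lowered.

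**Slow alternating schemes.** For nonconvex sets, the usual theory gives local or asymptotic rates [5], [6], which say nothing about the length of a finite run. The same is true of the exact sublinear rates known for tangential intersections [7], and of examples with infeasible fixed points [8]. The closest results concern other algorithms. The iterative closest point method [9] and $k$-means [10] can take exponential time, and predicting the output of $k$-means is PSPACE-complete [11]. Those constructions place points freely in space. Here one of the two sets is fixed up to its radius, and the whole computation must be encoded in gray levels. We know of no earlier superpolynomial lower bound for this algorithm.

**Threshold networks.** Goles and Olivos [12] found exponential transients in symmetric threshold networks. Orponen [13] used such a transient as a clock to simulate space-bounded computation, and we borrow this idea. Our networks must in addition have a matrix very close to the identity after diagonal scaling. We obtain them from the Muller elements and handshakes of asynchronous circuits [14]. We make them planar with matrix versions of the subdivision, cross and fork gadgets of Oliveira and Terhal [15].

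**Contributions.** Theorem 1 gives a run of length $2^{\Omega(N)}$, and Theorem 2 proves PSPACE-completeness. These are worst-case results, for designed histograms and initial images with a polynomial number of bits per pixel. They make no claim about 8-bit histograms or about a typical white noise initialization.

## II. Notation and the Synthesis Algorithm

An image has $N=n\times n$ pixels, indexed by $0\le i,j<n$. As in [2], $\nabla f$ consists of forward differences, set to zero when they leave the grid, and $\|f\|_{\rm TV}=\sum_p|\nabla f[p]|$, where $|\cdot|$ is the Euclidean norm of $\mathbb R^2$. We write $\|\cdot\|$ for the Euclidean and operator norms. The *mirror* of a pixel $p=(i,j)$ is $p^\top=(j,i)$. The total variation is invariant under $f\mapsto f^\top$.

The letters $c,C$ denote positive absolute constants that may change from line to line. "Bounded" means bounded by such a constant. For a graph $G$, let $\mathcal M(G,\delta)$ be the set of symmetric matrices $M$, indexed by its vertices, whose off-diagonal entries vanish outside the edges and which satisfy $|M_{ij}-I_{ij}|\le\delta$. For bounded degree and small $\delta$, these matrices are positive definite.

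Given a multiset $V$ of $N$ numbers, let $\mathcal C_V$ be the set of its arrangements on the grid. By the rearrangement inequality, the points of $\mathcal C_V$ nearest to $g$ are the arrangements $f$ such that $g[p]<g[q]$ implies $f[p]\le f[q]$.

---

**Algorithm 1:** TV texture synthesis [2, Algorithm 4].

**Initialization:** choose $f^{(0)}\in\mathcal C_V$ and $\tau>0$.

**Main iteration:** for $\ell=0,1,\dots$

1. Set $g^{(\ell)}=P_\tau(f^{(\ell)})$.
2. Obtain $f^{(\ell+1)}$ by arranging $V$ in the order of $g^{(\ell)}$. Break ties by a fixed order of the pixels.

---

In [2] the loop stops when $\|f^{(\ell+1)}-f^{(\ell)}\|\le\eta$. For integer gray levels and $\eta\le1$, this means that a fixed point has been reached.

**Proposition 1.** *The sequence $f^{(\ell)}$ reaches a fixed point $f^{(\infty)}$ after at most $N!$ iterations, and*

$$\sum_{\ell\ge0}\|g^{(\ell+1)}-g^{(\ell)}\|^2\le\|f^{(0)}\|^2. \tag{1}$$

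*Proof:* Convexity of the TV ball and the choice of $f^{(\ell+1)}$ give

$$\|f^{(\ell+1)}-g^{(\ell+1)}\|^2+\|g^{(\ell+1)}-g^{(\ell)}\|^2\le\|f^{(\ell+1)}-g^{(\ell)}\|^2\le\|f^{(\ell)}-g^{(\ell)}\|^2 .$$

Summation gives (1), since the ball contains $0$. The distance to the ball decreases strictly until $g^{(\ell+1)}=g^{(\ell)}$. At the first such $\ell$, the images $f^{(0)},\dots,f^{(\ell)}$ are distinct and $f^{(\ell+2)}=f^{(\ell+1)}$. ■

## III. Threshold Networks Close to the Identity

### A. Latch Circuits

A *latch circuit* has spins $s_1,\dots,s_m\in\{-1,1\}$, all updated simultaneously. Spin $i$ has an integer-valued *drive*

$$d_i(s)=\sum_{j<i}A_{ij}s_j,\qquad A_{ij}\in\{0,\pm\tfrac12,\pm1,\pm2\}.$$

Its next value is $s_i^+=\operatorname{sign}(s_i+d_i)$ whenever $s_i+d_i\ne0$. There are two kinds of spins.

- A *gate* has a drive that is always even. It follows the sign of a nonzero drive, and otherwise keeps its value. Constants, copies, negations and majorities of three spins are gates.
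- A *latch* $i$ has a *data input* $\pm s_{\pi(i)}$, where $\pi(i)$ is any gate. Its *output* is spin $i+1$, a gate with drive $2s_i$. No other drive involves $s_i$. When $s_i+d_i=0$, the latch takes the value of its data input if $s_{i+1}=s_i$, and the value $s_{i+1}$ otherwise.

The last alternative never occurs in the runs considered below. The *graph* of the circuit joins each spin to those appearing in its drive or data input.

**Proposition 2.** *Let a latch circuit have a graph $G$ of bounded degree. For $0<\varepsilon\le c$, there is $J\in\mathcal M(G,3\varepsilon)$ such that, for every state $s$ and every $i$,*

$$s_i^+\sum_jJ_{ij}\,\varepsilon^js_j\ \ge\ \varepsilon^{2m+2}. \tag{2}$$

*Proof:* Set $W_{ij}=W_{ji}=\varepsilon^{2i}A_{ij}$ for $j<i$. Set $W_{ii}=\varepsilon^{2i}$ for a gate and $W_{ii}=\varepsilon^{2i}-2\varepsilon^{2i+2}$ for a latch. For each latch $i$, add $\pm\varepsilon^{2m+2}$ to $W_{i\pi(i)}$ and $W_{\pi(i)i}$, with the sign appearing in its data input.

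For a gate, $(Ws)_i=\varepsilon^{2i}(s_i+d_i)+O(\varepsilon^{2i+2})$, and $s_i+d_i$ is odd. For a latch, we have exactly

$$(Ws)_i=\varepsilon^{2i}(s_i+d_i)+2\varepsilon^{2i+2}(s_{i+1}-s_i)\pm\varepsilon^{2m+2}s_{\pi(i)} .$$

The first nonzero term dominates. In both cases $s_i^+(Ws)_i\ge\varepsilon^{2m+2}$. The matrix $J_{ij}=\varepsilon^{-i-j}W_{ij}$ belongs to $\mathcal M(G,3\varepsilon)$ and satisfies (2). ■

### B. A Counter

The counter has stages $k=0,\dots,K-1$. Stage $k$ consists of the spins

$$r_k,\ x_k,\ X_k,\ y_k,\ Y_k,\ z_k,\ Z_k,$$

in this order. Here $r_k$ is a gate, and $x_k,y_k,z_k$ are latches with outputs $X_k,Y_k,Z_k$. The gate $r_0$ is constant. The other connections are as follows.

| Spin | Drive | Data input |
|---|---|---|
| $x_k$ | $r_k$ | $Z_{k+1}$ |
| $y_k$ | $X_k$ | $-Z_{k+1}$ |
| $z_k$ | $Y_k$ | $Z_{k+1}$ |
| $r_{k+1}$ | $2(r_k-X_k+Y_k)$ | none |

The last stage is followed by a *delay line* $w_0=r_K,w_1,\dots,w_D=Z_K$, where $D\ge1$ and each $w_j$, $j\ge1$, copies $w_{j-1}$. A change of $w_0$ sends a *front* along this line at unit speed. Put

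$$T_K=D,\qquad T_k=3(T_{k+1}+3).$$

**Proposition 3.** *Start from $r_0=1$, with all other spins equal to $-1$. Then $x_0=-1$ up to time $T_1+1$, and the counter first reaches the stationary state $(1,\dots,1)$ at time $T_0$. Exactly $3^K$ fronts cross the delay line, each ending before the next begins.*

*Proof:* Let $\Sigma_k$ be the set of spins after $r_k$. Their updates depend only on $\Sigma_k$ and $r_k$, and they do not change if they all equal $r_k$.

We prove the following by downward induction. Suppose that all spins of $\Sigma_k$ equal $-\sigma$ at time $0$, and that $r_k$ is held at $\sigma$. Then $Z_k=-\sigma$ before time $T_k$, all spins of $\Sigma_k$ equal $\sigma$ at time $T_k$, and $3^{K-k}$ successive fronts occur. This is clear for $k=K$. For $k<K$ there are three rounds.

1. The gate $r_{k+1}$ becomes $\sigma$ at time $1$. The latches $y_k,z_k$ agree with their drives and stay fixed, while $x_k$ waits for its data input. By induction, $Z_{k+1}$ first becomes $\sigma$ at time $T_{k+1}+1$. Then $x_k$ and $X_k$ switch in the next two steps.
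2. Now $r_k-X_k+Y_k=-\sigma$, so $r_{k+1}$ switches back. The latch $y_k$ waits until $Z_{k+1}=-\sigma$. Then $y_k$ and $Y_k$ switch.
3. Now $r_k-X_k+Y_k=\sigma$, so $r_{k+1}$ switches again. The latch $z_k$ waits until $Z_{k+1}=\sigma$. Then $z_k$ and $Z_k$ switch.

Each round lasts $T_{k+1}+3$ steps. In each, $r_{k+1}$ cannot change again before $Z_{k+1}$ has responded, so the induction hypothesis applies. The case $k=0$ is the proposition. ■

## IV. Reduction to a Planar Graph

A *layout of side $S$ and length $R$* places each vertex of a graph in a cell of an $S\times S$ array. It joins the ends of each edge by a path of at most $R$ cells, with consecutive cells sharing a side. Each cell must be used by a bounded number of vertices and paths. In particular, the graph has bounded degree.

**Proposition 4.** *There are plane graphs $G_S$ of maximum degree three, made of $S\times S$ translates of one fixed tile, with the following property. Suppose that $G$ has a layout of side $S$ and length $R$, and that $0<\delta\le c$. Then every $J\in\mathcal M(G,\delta^{CR})$ is a principal submatrix of $M^{-1}$ for some $M\in\mathcal M(G_S,\delta)$. For rational data, $M$ is computable in polynomial time.*

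*Proof:* Let $\nu$ be the absolute number of rounds used in step 3 below. Put $\delta_1=\delta^{2^\nu}$ and $\delta_2=\delta_1^{2R+1}$. We may assume $J\in\mathcal M(G,\delta_2^2)$.

*1) A sparse inverse.* Define a matrix $B$ with one column for each edge $e=\{i,j\}$, $i<j$. Its only nonzero entries are $B_{ie}=\delta_2$ and $B_{je}=J_{ij}/\delta_2$. Then $\Lambda=J-BB^\top$ is diagonal, with entries $1+O(\delta_2^2)$, and

$$\begin{pmatrix}\Lambda^{-1}&-\Lambda^{-1}B\\-B^\top\Lambda^{-1}&I+B^\top\Lambda^{-1}B\end{pmatrix}^{-1}=\begin{pmatrix}J&B\\B^\top&I\end{pmatrix}.$$

The matrix being inverted lies in $\mathcal M(G',C\delta_2)$. Here $G'$ has a vertex for each vertex and each edge of $G$. It joins an edge to its ends and to the edges sharing an end with it. Placing each edge in the cell of one of its ends gives $G'$ a layout of length $2R$.

*2) Subdivision.* For any vector $v$, the replacement

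$$M\ \longmapsto\ \begin{pmatrix}M+vv^\top&v\\v^\top&1\end{pmatrix} \tag{3}$$

adds a vertex and keeps $M^{-1}$ as a principal submatrix of the inverse, by the Schur complement formula. If $v$ is supported on $\{i,j\}$ with $v_i=\delta_1$ and $v_j=-M_{ij}/\delta_1$, it subdivides the edge $\{i,j\}$.

Repeat this along every path of the layout, creating one vertex, called a *port*, at each passage between cells. The initial off-diagonal entries are at most $\delta_1^{2R}$ in absolute value, so the final ones are at most $\delta_1$. Diagonal entries change by $O(\delta_1^2)$.

Add isolated vertices with diagonal entry $1$, so that all sides have the same bounded number of ports and all cells have the same bounded number of inner vertices. Join any two vertices of a cell, unless they are ports on the same side. The added edges carry zero entries. All cells now contain the same graph.

*3) Crossings and degrees.* Draw this graph inside a cell with finitely many simple crossings. We use two further instances of (3).

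- *Cross.* Subdivide near a crossing so that it involves short edges $\{1,3\}$ and $\{2,4\}$. Take $v$ supported on their ends, with $v_1v_3=-M_{13}$ and $v_2v_4=-M_{24}$. The crossing is replaced by a four-cycle around the new vertex, with four spokes.
- *Fork.* Subdivide two consecutive edges at a vertex $0$, creating nearby vertices $1,2$. Take $v$ supported on $\{0,1,2\}$, with $v_0v_1=-M_{01}$ and $v_0v_2=-M_{02}$. The new vertex is joined to $0$ and forms a triangle with $1,2$. The degree of $0$ drops by one, and the three added vertices have degree three.

First remove the crossings. Then apply forks until inner vertices have degree at most three and each port has degree one within the cell. This takes an absolute number $\nu$ of applications of (3), performed identically in all cells.

If a round starts with deviations from $I$ of at most $\xi^2$, take one factor equal to $\xi$ in each required product. The entries of $v$ are then at most $\xi$ in absolute value. After the round, the deviations are at most $\max(\xi,3\xi^2)=\xi$. The final matrix thus lies in $\mathcal M(G_S,\delta)$. All operations are rational and involve numbers of polynomial length. ■

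## V. Simulation by Total Variation Projection

We construct a symmetric fixed point of Algorithm 1. A spin is then stored as a small difference between a pixel and its mirror. The derivative of $P_\tau$ applies the matrix $J$ to these differences, and histogram equalization takes their signs.

### A. Derivatives of the Total Variation

The term $|\nabla g[p]|$ depends on the *triple* $\mathcal T(p)=\{p,\,p+(1,0),\,p+(0,1)\}$. Let $g_1,g_2,g_3$ be the values on this triple, in any order. If they are not all equal, the Hessian of the term is the quadratic form

$$a\longmapsto\frac{\big((g_2-g_3)a_1+(g_3-g_1)a_2+(g_1-g_2)a_3\big)^2}{|\nabla g[p]|^3}. \tag{4}$$

On the last row and column, triples reduce to pairs, whose terms are locally linear when the two values differ. The last corner contributes nothing.

Suppose that, in an image $g^0$, every triple and boundary pair contains two values at least $H\ge10$ apart. Then the total variation is smooth on $\{\|g-g^0\|_\infty\le1\}$. Denote its gradient by $\Psi(g)$ and its Hessian by $L(g)$. Each pixel belongs to at most three terms, so on this set

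$$\|\Psi(g)\|_\infty\le4,\qquad \|\Psi(g)-\Psi(g')\|_\infty\le\frac{C_0}{H}\|g-g'\|_\infty, \tag{5}$$

$$\|L(g)\|\le C,\qquad \|L(g)-L(g')\|\le C\|g-g'\|_\infty, \tag{6}$$

for an absolute integer $C_0\ge2$. We fix $H=8C_0N$ and assume $N$ large.

### B. Wires

From each point $6(i,j)$ with $i\equiv j \pmod 3$, draw three segments of six steps in the directions $(1,0)$, $(-1,1)$ and $(0,-1)$. These segments are the sides of a honeycomb. Call their pixels *nodes*, and call two consecutive nodes a *link*. Each link lies in one triple, whose third pixel is its *control*.

For the three sides leaving the origin, the triples of the links are $\mathcal T(k,0)$, $\mathcal T(-k-1,k)$ and $\mathcal T(0,-k-1)$, for $0\le k\le5$. Their controls are

$$(k,1),\qquad(-k-1,k),\qquad(1,-k-1).$$

Thus controls are distinct from each other and from nodes.

Every other triple contains a pixel that is neither a node nor a control. Up to translation, only three families need checking:

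- $\mathcal T(k,1)$ contains $(k,2)$, for $0\le k\le5$;
- $\mathcal T(1,-k-1)$ contains $(2,-k-1)$, for $0\le k\le5$;
- $\mathcal T(-k,k)$, for $1\le k\le5$, contains some $(-j,j+1)$ with $1\le j\le4$.

Since $G_S$ is plane and has maximum degree three, a subdivision of it can be drawn in the honeycomb. To do so, magnify a polygonal drawing of its tile, move the vertices to nearby junctions, and follow the edges by internally disjoint honeycomb paths. Use the same drawing in every tile, so that the magnification is an absolute constant. We call these paths *wires*. After a detour if necessary, each wire contains a side of direction $(1,0)$.

For $n\ge CS$, place this drawing in the region $n/2+2\le i\le n-3$, $2\le j\le n/2-2$, and add its mirror copy. All pixels other than the nodes and controls of the two copies are *walls*. Every triple not belonging to a link of a wire contains a wall.

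Give nodes the value $0$ and controls the value $-H$, with three exceptions in each wire $e$. On one of its sides of direction $(1,0)$, with local coordinates $(0,0),\dots,(6,0)$, put:

- the value $2H$ at the node $(2,0)$;
- one of the values $H,-H$ at the control $(1,1)$;
- a value $\Gamma_e>0$ at the control $(3,1)$, called the *tuning pixel*.

The mirror copy receives the same values. By (4), the link $\{p,q\}$ of the tuning pixel has Hessian $(a_p-a_q)^2/\Gamma_e$. Let $L_0$ be the sum of the Hessians of all links in both copies, with $1/\Gamma_e$ replaced by a parameter $\gamma_e\ge0$.

**Proposition 5.** *Let $M\in\mathcal M(G_S,N^{-C})$, with $C$ large enough. One can choose the signs of the controls, numbers $\gamma_e\in[0,1/(10H)]$ and numbers $\theta_u\in[1/2,2]$ so that, for all vertices $u,v$ of $G_S$,*

$$(I+L_0)^{-1}_{uv}=\frac{(M^{-1})_{uv}}{\theta_u\theta_v}. \tag{7}$$

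*For rational $M$, these numbers are computable in time polynomial in the input size and the number of digits required.*

*Proof:* We compute a Schur complement by minimizing $\langle a,(I+L_0)a\rangle$ over all pixels other than the vertices of $G_S$. The walls and the mirror copy decouple.

Consider a link $\{p,q\}$ other than a tuning link. Its control occurs only in one form (4) and in its own term of $\|a\|^2$. Eliminating it leaves $(xa_p+ya_q)^2$, where $x^2,y^2\in[c/H,C/H]$. Moreover $xy>0$ exactly when the control value lies strictly between the two node values. The choice of $\pm H$ therefore changes the sign of exactly one product $xy$ in the wire.

Follow the wire $e=\{u,v\}$ from $u$ to the nearer end $p$ of its tuning link. Include the terms of $\|a\|^2$ for the nodes after $u$. Eliminating the intermediate nodes leaves

$$\alpha_{uv}a_u^2+\beta_{uv}(a_p-\rho_{uv}a_u)^2,$$

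where

$$0\le\alpha_{uv}\le C/H,\qquad 1\le\beta_{uv}\le2,\qquad H^{-C}\le|\rho_{uv}|\le1.$$

Indeed, one link gives $\beta=1+y^2$, $\rho=-xy/\beta$ and $\alpha=x^2/\beta$. Each further link reduces to that case through

$$\min_{a_p}\big[\beta(a_p-\rho a_u)^2+(xa_p+ya_q)^2\big]=\frac{\beta}{\beta+x^2}(x\rho a_u+ya_q)^2 .$$

It multiplies $\rho$ by a factor of order $1/H$ with the sign of $-xy$. The number of links in a wire is bounded, which gives the stated estimates.

Treat the other half of the wire in the same way, and eliminate both ends of the tuning link. The whole wire contributes

$$\alpha_{uv}a_u^2+\alpha_{vu}a_v^2+\kappa_e(\rho_{uv}a_u-\rho_{vu}a_v)^2,\qquad \kappa_e=\frac{\gamma_e}{1+\gamma_e/\beta_{uv}+\gamma_e/\beta_{vu}}. \tag{8}$$

Choose the control sign so that $\rho_{uv}\rho_{vu}M_{uv}\le0$, and prescribe

$$\kappa_e=\theta_u\theta_v|M_{uv}|\,/\,|\rho_{uv}\rho_{vu}|.$$

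The off-diagonal entries of the Schur complement are then $\theta_uM_{uv}\theta_v$. Its diagonal entries equal $\theta_u^2M_{uu}$ provided that

$$\theta_u=M_{uu}^{-1/2}\Big(1+\sum_{v\sim u}\big(\alpha_{uv}+\theta_u\theta_v|M_{uv}\rho_{uv}/\rho_{vu}|\big)\Big)^{1/2}.$$

Take the exponent in the hypothesis large enough. On the cube $1/2\le\theta_u\le2$, the right-hand side is then $1+O(1/H)$, with Lipschitz constant $O(1/H)$ in the sup norm. It has a fixed point, to which iteration converges geometrically. Also $\kappa_e\le1/(20H)$, so (8) determines $\gamma_e\in[0,1/(10H)]$. Inverting the Schur complement gives (7). ■

### C. Simulation of a Latch Circuit

**Proposition 6.** *Consider a run $s^{(\ell)}$ of a latch circuit with $m$ spins and a layout of side $S$ and length $R$. For $n\ge CS$, there are pixels $p_1,\dots,p_m$, an integer $\tau>0$, and a nonnegative integer image $f^{(0)}$ with $O(mR\log N)$ bits per pixel, such that Algorithm 1 has the following properties when $V$ is the multiset of values of $f^{(0)}$.*

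1. *Its only effect is to exchange values within the pairs $\{p_i,p_i^\top\}$, and*
$$\operatorname{sign}\big(f^{(\ell)}[p_i]-f^{(\ell)}[p_i^\top]\big)=s_i^{(\ell)},\qquad s_i^{(\ell+1)}\big(g^{(\ell)}[p_i]-g^{(\ell)}[p_i^\top]\big)\ge4 .$$
2. *Each $g^{(\ell)}$ has a unique nearest point in $\mathcal C_V$. With $V$ fixed, the iterates $f^{(\ell)}$, $\ell\ge1$, are unchanged if the initial image and every TV projection are perturbed by at most $1$ per pixel.*

*The instance is computable in polynomial time from the circuit, its layout and $s^{(0)}$, with $n$ given in unary.*

*Proof:* Take $\varepsilon=N^{-C_1R}$, where $C_1$ is a large absolute integer, and apply Propositions 2, 4 and 5. We obtain pixels $p_i$ and numbers $\theta_i$ with

$$(I+L_0)^{-1}_{p_ip_j}=J_{ij}/(\theta_i\theta_j). \tag{9}$$

Put $t=\varepsilon^{2m+2}/N^2$ and $\omega=t^{-3}$. We first construct a real image, and rescale it at the end.

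*1) The background.* Choose rational $\Gamma_e\in[5H,1/t]$ with $|1/\Gamma_e-\gamma_e|\le2t$. Give each wall $(i,j)$ the value $(i+j+1)\omega$. Together with the values on the wires, this defines a symmetric image $g^0$.

Every triple or boundary pair containing a wall has two values at least $\omega/2$ apart. Every other triple has two values at least $H$ apart. Hence (5) and (6) apply, and

$$\|L(g^0)-L_0\|\le Ct. \tag{10}$$

At a tuning pixel $p$, we also have

$$\Psi(g^0)[p]=O(t^2). \tag{11}$$

To see this, write $\zeta=\nabla g^0/|\nabla g^0|$. In the local coordinates of the wire,

$$\Psi(g^0)[3,1]=\zeta_2[3,0]+\zeta_1[2,1]-\zeta_1[3,1]-\zeta_2[3,1].$$

Here $\zeta[3,0]=(0,1)$. Since $(2,2)$ and $(3,2)$ are walls, both $\zeta[2,1]$ and $\zeta[3,1]$ equal $(0,1)+O(t^2)$. This proves (11), which extends to the mirror copy by symmetry.

*2) A fixed point.* Let $\varphi=g^0+\Psi(g^0)$. Sort the classes $\{p,p^\top\}$ by $g^0$, then by a rational approximation of $\varphi$ within $t/8$, and then arbitrarily. Let $h[p]\in\{1,\dots,N\}$ be the rank of the class of $p$. We claim that

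$$h[p]<h[q]\quad\Longrightarrow\quad \varphi[q]\ge\varphi[p]-t/4 .$$

If $g^0[p]=g^0[q]$, this follows from the sorting. If the values differ by at least $H$, it follows from $\|\Psi\|_\infty\le4$. In the remaining case both pixels are tuning pixels, and (11) applies.

Define

$$\bar g=g^0+th,\qquad \bar f=\bar g+\Psi(\bar g),\qquad \bar\tau=\|\bar g\|_{\rm TV}.$$

Both images are symmetric. Since $\bar f-\bar g$ is an outward normal to the TV ball at $\bar g$, we have $P_{\bar\tau}(\bar f)=\bar g$. By (5), $\|\Psi(\bar g)-\Psi(g^0)\|_\infty\le t/8$. Therefore

$$h[p]<h[q]\quad\Longrightarrow\quad \bar g[q]-\bar g[p]\ge t,\qquad \bar f[q]-\bar f[p]\ge t/2. \tag{12}$$

*3) One iteration.* For a state $s$, set

$$b(s)=t^2\sum_i\theta_i\varepsilon^is_i\,(\mathbf 1_{p_i}-\mathbf 1_{p_i^\top}),$$

so that $\|b(s)\|\le t^2$. Say that $f$ *encodes* $s$ if $\|f-\bar f-b(s)\|_\infty\le t^3$.

Let $f$ encode $s$, and let $g=P_{\bar\tau}(f)$. Projection is nonexpansive, so

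$$\|g-\bar g\|\le\|f-\bar f\|\le2t^2. \tag{13}$$

The optimality condition is $f=g+\lambda\Psi(g)$ for some $\lambda\ge0$. At the pixel $(0,0)$, symmetry gives $\Psi(\bar g)=-\sqrt2$. Evaluating the optimality condition there shows that $\lambda=1+O(t^2)$.

Subtract the transpose of the optimality condition. Since $\Psi(g)^\top=\Psi(g^\top)$, we obtain

$$f-f^\top=(I+\lambda\bar L)(g-g^\top),$$

where $\bar L$ is the average of $L$ over the segment from $g^\top$ to $g$. By (6), (10) and (13), $\|\lambda\bar L-L_0\|\le CNt$. Both matrices are positive semidefinite, so $(I+\lambda\bar L)^{-1}$ and $(I+L_0)^{-1}$ have norm at most one and differ by at most $CNt$. Also $\|f-f^\top-2b(s)\|\le2nt^3$. With (9), this gives

$$g[p_i]-g[p_i^\top]=\frac{2t^2}{\theta_i}\sum_jJ_{ij}\varepsilon^js_j+O(Nt^3).$$

By (2), the main term has sign $s_i^+$ and absolute value at least $t^2\varepsilon^{2m+2}=N^2t^3$. Hence

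$$s_i^+\big(g[p_i]-g[p_i^\top]\big)\ge2t^3. \tag{14}$$

By (12) and (13), $f$ and $g$ order the mirror classes in the same way, with gaps of at least $t/4$. Equalization therefore returns its own values to each class. By (14), it orients the pair $\{p_i,p_i^\top\}$ according to $s_i^+$. Since $t^2\theta_i\varepsilon^i>t^3$, the next image encodes $s^+$.

*4) Integer gray levels.* Algorithm 1 commutes with adding a constant to the image, and with scaling the image and radius together. Take $\tau=t^{-9}$, an integer. We have $1\le\bar\tau\le t^{-5}$, so $\tau/\bar\tau\ge2t^{-3}$. One gray level after scaling thus corresponds to at most $t^3/2$ before scaling.

Multiply $\bar f+b(s^{(0)})$ by $\tau/\bar\tau$, and round each pixel with error at most one. Use equal integers within every mirror pair that stores no spin. Add an integer constant to make the image nonnegative.

Step 3 now gives property 1 by induction. Ties can occur only within pairs holding equal values, so the nearest point in $\mathcal C_V$ is unique. An initial perturbation of one gray level still encodes $s^{(0)}$. A projection error of one gray level changes neither the order of the classes nor the signs in (14). This proves property 2.

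The integers have $O(\log(1/t))=O(mR\log N)$ bits. The construction needs only the quantities of Proposition 5, arithmetic and square roots, to a polynomial number of digits. ■

## VI. Lower Bounds

### A. Number of Iterations

**Theorem 1.** *There are $c,C>0$ with the following property. For every sufficiently large $N=n^2$, there are an integer $\tau>0$ and an image $f^{(0)}$ with integer values in $[0,2^{CN\log N}]$ such that, with $V$ the multiset of these values, Algorithm 1 satisfies*

$$\|f^{(\ell)}-f^{(\infty)}\|\ge\tfrac12\|f^{(0)}-f^{(\infty)}\|,\qquad \|f^{(\ell+1)}-f^{(\ell)}\|>1,\qquad \|g^{(\ell+1)}-g^{(\ell)}\|>1$$

*for all $\ell\le2^{cN}$. The set $\mathcal C_V$ meets the TV ball, and the run has the uniqueness and stability properties of Proposition 6.*

*Proof:* Use the counter with $D=1$, which has $m=7K+2$ spins. Its edges join spins whose indices differ by at most $12$. Place the spins in order along a path snaking through an array of side $S=\lceil\sqrt m\rceil$, and route the edges along that path. This is a layout of bounded length. We can thus apply Proposition 6 with $K=\lfloor c'N\rfloor$, for a small absolute $c'>0$, and with $O(N\log N)$ bits per pixel.

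Let $\ell\le T_1$, and note that $T_1\ge3^{K-1}\ge2^{cN}$. The circuit is deterministic and first reaches its final state at time $T_0$. It therefore changes at every earlier step. Property 1 of Proposition 6 gives the last two inequalities.

For the first inequality, return to the units used before rescaling. The two values storing spin $i$ differ by

$$\Delta_i=2t^2\theta_i\varepsilon^i+O(t^3),$$

so $\sum_{i\ge3}\Delta_i^2\le\Delta_2^2$. Spin $1$ is $r_0$ and never changes. Spin $2$ is $x_0$, which at time $\ell$ still differs from its final value. Hence

$$\|f^{(\ell)}-f^{(\infty)}\|^2\ge2\Delta_2^2,\qquad \|f^{(0)}-f^{(\infty)}\|^2\le4\Delta_2^2 .$$

It remains to check that the constraints intersect. In the same units, the values of $V$ span a range of at most $2n\omega$. Arranging them in increasing order, row after row, gives total variation at most $2n(n+1)\omega$. On the other hand, there are at least $S^2$ tuning pixels, each adjacent to a wall of height at least $n\omega/2$. Thus $\bar\tau\ge S^2n\omega/4$, which is larger for large $n$ because $S^2\ge c'N$. ■

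**Remark 1.** *Theorem 1 rules out every uniform estimate*
$$\|f^{(\ell)}-f^{(\infty)}\|\le 2^{o(N)}\,\ell^{-\alpha}\,\|f^{(0)}-f^{(\infty)}\|$$
*with fixed $\alpha>0$. Together with Proposition 1, it places the worst-case number of iterations between $2^{cN}$ and $2^{N\log_2N}$.*

**Remark 2.** *The bit depth in Theorem 1 is also optimal up to a logarithmic factor. By (1), for images with $B$ bits per pixel, at most $N4^B$ iterations can move $g^{(\ell)}$ by more than one. The third inequality of the theorem therefore forces $B=\Omega(N)$.*

### B. Predicting the Synthesized Image

We use Canny's theorem [16]: the solvability over the reals of a finite system of polynomial equations and inequalities with integer coefficients can be decided in polynomial space.

**Theorem 2.** *The following problem is PSPACE-complete. The input is an integer image $f^{(0)}$ and an integer $\tau>0$, written in binary, and two pixels $p,q$. With $V$ the multiset of values of $f^{(0)}$, decide whether the limit of Algorithm 1 satisfies $f^{(\infty)}[p]>f^{(\infty)}[q]$.*

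*Proof:* By the optimality conditions, $g=P_\tau(f)$ exactly when there are a vector field $u$ and a number $\lambda\ge0$ with

$$f-g=\nabla^*u,\qquad \max_p|u[p]|\le\lambda,\qquad \|g\|_{\rm TV}\le\tau,\qquad \langle u,\nabla g\rangle=\lambda\tau .$$

With one extra variable for each $|\nabla g[p]|$, this is a polynomial system. Any two values of $g$ can therefore be compared in polynomial space. Only the current arrangement of $V$ needs to be stored between iterations. By Proposition 1, the problem is in PSPACE.

For hardness, take a Boolean circuit $F:\{-1,1\}^k\to\{-1,1\}^k$ and a word $\xi$ whose orbit reaches a fixed point. Deciding the first bit of that fixed point is PSPACE-hard. Indeed, $F$ can be the transition map of a halting polynomial-space machine, with a bit recording acceptance.

Implement $F$ with constant, copy, negation and majority gates of bounded fan-out, in depth $d$. Take a counter with $K=k$ and $D=d+8k+4$, and two registers of $k$ latches each. Order the spins as counter, registers, and then gates of $F$.

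The first register and its outputs initially hold $\xi$, and these outputs feed $F$. The second register and its outputs initially hold $-1$. The data inputs of the second register are the outputs of $F$. Those of the first register are the outputs of the second.

Give latch $i$ of each register the drive

$$\tfrac12(w_j-w_{j+1}-w_{j+2}+w_{j+3}),$$

where $j=d+4i$ in the second register and $j=d+4k+4i$ in the first. If a front of sign $\sigma$ starts at time $0$, this drive equals $\sigma,0,-\sigma$ at times $j,j+1,j+2$. It vanishes during the rest of the front and between fronts. If the data input is constant during these three steps, the latch therefore copies it, whatever its previous value. Its output is correct by time $j+4$.

During each front, $F$ has settled by time $d$. The second register then copies its result, finishing by time $d+4k+4$. The first register copies the second by time $D$. Each front thus applies $F$ once to the first register.

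By Proposition 3 there are $3^k\ge2^k$ fronts. The circuit then becomes stationary, with the fixed point of the orbit in the first register.

This latch circuit has bounded degree and a polynomial number $m$ of spins. Place spin $i$ in cell $(i,i)$, and route each edge $\{i,j\}$ by two straight segments through cell $(i,j)$. This is a layout of side $m$ and length $2m$. Proposition 6 produces the required instance in polynomial time, with $p,q$ the pair storing the first bit of the first register. ■

## Conclusion

Alternating the isotropic TV projection with histogram equalization can simulate polynomial-space computation. On images with $O(N\log N)$ bits per pixel, it can take $2^{\Omega(N)}$ iterations, so the elementary bound $N!$ can be improved by at most a logarithmic factor in the exponent. Faster or more accurate solvers for $P_\tau$ cannot shorten these runs.

A polynomial guarantee must use further assumptions on the histogram or the initialization, or settle for a weaker conclusion such as (1). We leave open whether long runs exist for equally spaced gray levels, and whether a white noise initialization gives a polynomial expected number of iterations.
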